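# Limits of Simple Mechanisms for a Subadditive Buyer: One Price, Two Prices, and Doubly Exponential Menus

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one buyer who is subadditive over independent items, Rubinstein and Weinberg proved that $\mathrm{Rev}\le 314\,\mathrm{SRev}+24\,\mathrm{BRev}$. Here Rev is the optimal revenue, and SRev and BRev are the revenues of item pricing and grand bundling. We determine how far the coefficient 24 can be lowered. Every constant above $1+\ln 2$ works, given a large enough coefficient on SRev, and no constant below it does. Our example also shows that the better of the two mechanisms can lose a factor approaching $2+\ln 2$.

We then study larger menus and revenue monotonicity. Let $\omega\approx0.278$ solve $\omega e^{\omega+1}=1$. In the limit where each item is worth a vanishing fraction of the expected value of the grand bundle, the worst-case ratio of a single price is $1+\ln2$, and that of a two-option menu is $1+\omega$. On $n$ items, no fixed improvement on $1+\omega$ is possible without $2^{2^{\Omega(n)}}$ options. In the same limit, $1+\omega$ is exactly the largest factor by which raising the buyer's values can lower the optimal revenue. If one item may be large, both lower bounds rise to $1+1/e$, even for fractionally subadditive buyers.

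## 1. Introduction

A seller has $n$ items and faces one buyer with a random monotone, subadditive valuation. The buyer holds an independent private signal about each item, and her value for a set depends only on the signals of its members. Rubinstein and Weinberg [RW15] introduced this model and showed that
$$\mathrm{Rev}\le 314\,\mathrm{SRev}+24\,\mathrm{BRev}.$$
They deduced that raising the buyer's values can lower the optimal revenue by at most a constant factor.

Later work reduced the constants [CZ17], but the lower bounds we know of all come from additive buyers. The better of item pricing and bundling can lose a factor of 2 [Rub16]. Raising independent values can lower the optimal revenue by a factor of about $1+1/7{,}000{,}000$ [HR15]. These examples leave open whether subadditivity itself costs the seller anything. We show that it does, and in several senses we compute the cost exactly.

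**Informal Theorem 1.** *For a buyer who is subadditive over independent items, the infimum of the coefficients $b$ for which some bound $\mathrm{Rev}\le a\,\mathrm{SRev}+b\,\mathrm{BRev}$ always holds is $1+\ln2$. For fractionally subadditive buyers it is $1$. Moreover, $\mathrm{Rev}/\max\{\mathrm{SRev},\mathrm{BRev}\}$ can approach $2+\ln2$.*

The extra $\ln2$ already appears when items are *small*, meaning that each is worth a vanishing fraction of the expected value of the grand bundle. In that regime we can say what larger menus achieve. Throughout, $\omega\approx0.278$ is the solution of $\omega e^{\omega+1}=1$.

**Informal Theorem 2.** *In the limit of small items, the worst-case ratio between the optimal revenue and the revenue of the best menu of a given size is as follows.*

| Number of options | Worst-case ratio |
|---|---|
| $1$ | $1+\ln 2\approx1.693$ |
| from $2$ up to $2^{2^{o(n)}}$ | $1+\omega\approx1.278$ |
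| $2^{2^{O(n)}}$ | $1$ |

*In the same limit, the worst-case revenue non-monotonicity is exactly $1+\omega$.*

The two options are the grand bundle and one fixed subset. In the worst case, then, these two prices do as well as the best deterministic mechanism, and as well as any menu of exponentially many lotteries.

**Informal Theorem 3.** *Without the small-items restriction, menus of size $2^{2^{o(n)}}$ can lose a factor approaching $1+1/e$, and so can raising the buyer's values. Both hold for fractionally subadditive buyers with independent items.*

### 1.1 Challenges of Independent Items

Large gaps are usually built from correlation: the set that a buyer wants reveals how much she would pay for it. Independence obstructs this. Small independent items tend to make the total value predictable, and a predictable value can be extracted with one price.

A subadditive value can still fluctuate by a factor of two [Von10], but this does not by itself give a revenue gap. Some mechanism must capture the fluctuation while simple ones cannot. Item pricing is a particular difficulty. The fluctuation comes from items with substantial marginal values, and a seller who knows these items can give everything else away and charge for them.

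### 1.2 Techniques

**A set with predictable value.** Our upper bounds rest on one observation. For some density $\rho\ge1/2$, the value of a random set of density $\rho$ is concentrated around a number $m$, even if the value of the grand bundle is not. Two such sets cover all the items, so the grand bundle is worth between roughly $m$ and $2m$. One price then loses at most $1+\ln2$. A second option collects $m$ separately, and only the excess over $m$ remains to be priced.

**Hiding the items that matter.** To defeat item pricing, we place the items that cause the fluctuation inside a private chain of nested random sets. Under any item prices, moving one step down the chain halves the buyer's bill and costs her little value. Prices that depend on cardinality still extract almost all of her value.

**Hiding the buyer's value.** To defeat large menus, we attach doubly exponentially many random families of sets to each possible value. A buyer's family identifies her value, but a menu must be huge to exploit this. Enlarging all the families raises the buyer's values and erases the information, which gives non-monotonicity.

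### 1.3 Connection to Approximate Revenue Monotonicity

The last effect is visible with three items $0,1,2$. Let the signal $y$ of item $0$ be uniform on $\{1,2\}$, and let
$$v(S)=\max\big\{\mathbf 1[S\cap\{1,2\}\ne\emptyset],\ \ y\,\mathbf 1[0\in S]+\mathbf 1[y\in S]\big\}.$$
Offering $\{0,1\}$ at price 2 and $\{0,2\}$ at price 3 earns $5/2$. Now raise the valuation to $y\,\mathbf 1[0\in S]+\mathbf 1[S\cap\{1,2\}\ne\emptyset]$. Items 1 and 2 become interchangeable, and the optimal revenue drops to 2 (Lemma 2.4).

Rubinstein and Weinberg observe that a monotonicity constant of at most 2 would improve their analysis. Informal Theorem 3 shows that this constant is at least $1+1/e$.

### 1.4 Discussion, Related Work and Open Problems

The study of $\max\{\mathrm{SRev},\mathrm{BRev}\}$ began with additive buyers [HN17, LY13, BILW14]; see [Hua26] for recent work. The constant $\omega$ also appears in Hart and Nisan's analysis of two equal-revenue items [HN17]. Monotonicity is studied further in [Yao18, BHN22]. For an additive buyer with independent items, menus of size $(\log n/\varepsilon)^{O(n)}$ are $(1-\varepsilon)$-optimal [BGN17], and [Lin26] studies near-optimal menus of linear size. Our results rule out such bounds in the model of [RW15].

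We use several earlier ideas.

- Discounting prices to absorb a perturbation is an argument attributed to Nisan; see [RW15, HN25].
- Our treatment of the tail follows [LY13, BILW14, CDW16].
- Talagrand-type inequalities already confine a subadditive function with small increments to a constant-factor window [Sch99, FH25]. Our two-option menu needs a subset whose value is concentrated at a point.
- Turning a Gaussian fluctuation of a count into a subadditive value comes from an example of Vondrák [Von10].
- Harmonic valuations are a standard obstacle to item pricing [BBM08].
- Dughmi, Han and Nisan [DHN14] used random instances and a union bound over menus to prove exponential lower bounds for correlated unit-demand buyers.

We do not determine the worst case of $\mathrm{Rev}/\max\{\mathrm{SRev},\mathrm{BRev}\}$, or the monotonicity constant without the small-items restriction. Our menu lower bounds use signals with doubly exponentially many values. This is unavoidable, since one option per type always suffices. We leave open whether these bounds extend to submodular buyers.

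## 2. Preliminaries

### 2.1 Model and notation

**Definition 2.1** ([RW15]). A distribution $D$ over valuations is *subadditive over independent items* if there are independent signals $x_1,\dots,x_n$ such that $v(S)$ is a function of $(x_i)_{i\in S}$, and $v$ is always monotone and subadditive with $v(\emptyset)=0$. It is *fractionally subadditive over independent items* if $v(S)=\max_j\sum_{i\in S}a_{ij}$, where the weights $a_{ij}\ge0$ of item $i$ depend only on $x_i$.

A *menu* is a closed set of options. Each option is a lottery over sets together with a nonnegative price. The free empty set is always available and is not counted. The buyer maximizes expected value minus price and breaks ties in the seller's favor. (By Lemma 2.2 with $v'=v$, an arbitrarily small discount removes the dependence on ties.) We use the following notation.

- $\mathrm{Rev}$, $\mathrm{SRev}$, $\mathrm{BRev}$ and $\mathrm{MRev}_k$ are the suprema of the revenue over all menus, item pricings, grand-bundle prices, and menus with at most $k$ options.
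- $\mathrm{Val}(D)=\mathbb E\,v([n])$ and $v_i=v(\{i\})$.
- $D$ is *$\kappa$-small* if $0<\mathrm{Val}(D)<\infty$ and $v_i\le\kappa\,\mathrm{Val}(D)$ almost surely for every $i$.
- $D^+$ *dominates* $D$ if they can be coupled so that $v^+(S)\ge v(S)$ for all $S$.
- For a scalar $y\ge0$, $\mathrm{Rev}(y)=\sup_p p\Pr[y\ge p]$. This is the optimal revenue from one item [Mye81].
- The *equal-revenue distribution* on $[a,b]$ has $\Pr[y\ge p]=a/p$ for $p\in[a,b]$. Its revenue is $a$ and its mean is $a+a\ln(b/a)$.

We use two standard inequalities for a function $Z$ of independent variables [BLM13]. By *Efron–Stein*, $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$ whenever each $Z_i$ does not depend on the $i$-th variable. By *McDiarmid*, if changing the $i$-th variable changes $Z$ by at most $c_i$, then $\Pr[Z\ge\mathbb EZ+\eta]\le\exp(-2\eta^2/\sum_i c_i^2)$.

### 2.2 Three lemmas on menus

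These lemmas hold for arbitrary nonnegative set functions that vanish on $\emptyset$.

**Lemma 2.2** (Discounting; cf. [RW15, HN25]). *Let $v,v'$ be coupled, let $\delta=\max_S(v-v')(S)-\min_S(v-v')(S)$, and let $\lambda\in(0,1)$. If a menu earns $P$ from $v$, then multiplying its prices by $\lambda$ gives a menu that earns at least $\lambda\big(P-\mathbb E\delta/(1-\lambda)\big)$ from $v'$.*

*Proof.* Suppose $v$ chooses $(\phi,p)$ and $v'$ chooses $(\phi',\lambda p')$. Adding $v(\phi)-p\ge v(\phi')-p'$ to $v'(\phi')-\lambda p'\ge v'(\phi)-\lambda p$ gives $(1-\lambda)(p-p')\le\delta$. ∎

**Lemma 2.3** (Rounding). *For $H\ge1$ and $\eta\in(0,1)$ there is a set $\mathcal O$ of options, with $\log|\mathcal O|=O(2^n(n+\log(H/\eta)))$, that has the following property. Every menu can be replaced by a subset of $\mathcal O$, with no more options, under which each buyer with values in $[0,H]$ pays at most $\eta$ less.*

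*Proof.* Put $\tau=\eta^2/(14H^2)$ and $\lambda=1-\eta/(2H)$, and delete all options priced above $H$. Round the probability of each nonempty set down to a multiple of $\tau2^{-n}$. This changes the value of a lottery by at most $H\tau$. Round each price down to a multiple of $\tau$ and multiply it by $\lambda$.

Suppose a buyer who paid $p$ now chooses an option whose original price was $p'$. Adding her two incentive constraints gives $(1-\lambda)(p-p')\le3H\tau$. Her payment therefore falls by at most $3H\tau/(1-\lambda)+\tau+(1-\lambda)H\le\eta$. There are at most $(2^n/\tau+1)^{2^n}(H/\tau+1)$ rounded options. ∎

**Lemma 2.4** (One parameter). *Suppose that for every $S$, the value $v^{y}(S)$ is convex, nondecreasing and $1$-Lipschitz in $y\ge0$, with $v^{0}(S)\le A$. If $y$ is random, every menu earns at most $A+\mathrm{Rev}(y)$ from $v^y$.*

*Proof.* Let type $y$ choose $(\phi_y,p_y)$ and obtain utility $U(y)\ge0$. Let $q_y\in[0,1]$ be the right derivative of $z\mapsto v^z(\phi_y)$ at $y$. Then $U(z)\ge U(y)+q_y(z-y)$ for all $z$. So selling one item with probability $q_y$ at price $yq_y-U(y)$ is truthful and individually rational, and it earns at most $\mathrm{Rev}(y)$. By convexity, this price is at least $p_y-v^0(\phi_y)\ge p_y-A$. ∎

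## 3. Main Result: The Exact Coefficient of Bundling

**Theorem 3.1.** *Let $\varepsilon\in(0,1)$.*

*(a) Every $D$ that is subadditive over independent items satisfies*
$$\mathrm{Rev}\le O(\varepsilon^{-3})\,\mathrm{SRev}+(1+\ln2+\varepsilon)\,\mathrm{BRev},$$
*where the implied constant is absolute.*

*(b) Some $\varepsilon$-small such $D$ has $\mathrm{SRev}\le\varepsilon$, $\mathrm{BRev}\le1+\varepsilon$ and $\mathrm{Rev}\ge1+\ln2-\varepsilon$.*

**Proof outline.** Section 3.1 treats buyers whose singleton values are bounded. Section 3.2 reduces the general case to that one and proves (a). Section 3.3 proves (b).

### 3.1 Core

In this subsection, $D$ is subadditive over independent items and $v_i\le t$ almost surely for every $i$. Write $Y=v([n])$ and $V=\mathbb EY$.

**Lemma 3.2** (Predictable set). *There are a fixed set $S^*$ and a number $m\in[V/2,V]$ such that*
$$\mathbb E\,(v(S^*)-m)^2\le tV\qquad\text{and}\qquad\mathbb E\,(Y-2m)_+\le2\sqrt{tV}.$$

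*Proof.* Let $S_\rho$ contain each item independently with probability $\rho$, independently of the signals. The polynomial $\mu(\rho)=\mathbb E\,v(S_\rho)$ is nondecreasing, and
$$\mu'(\rho)=\sum_i\mathbb E\,[v(S_\rho\cup i)-v(S_\rho\setminus i)].$$
The value $v(S_\rho)$ is a function of the independent pairs $(x_i,\mathbf 1[i\in S_\rho])$, and $v(S_\rho\setminus i)$ does not depend on the $i$-th pair. Monotonicity and subadditivity give $0\le v(S_\rho)-v(S_\rho\setminus i)\le t$. By Efron–Stein,
$$\operatorname{Var}v(S_\rho)\le t\sum_i\mathbb E\,[v(S_\rho)-v(S_\rho\setminus i)]=t\rho\,\mu'(\rho).$$

Subadditivity gives $\mu(1/2)\ge V/2$. By the mean value theorem, some $\rho\in[1/2,1]$ has $\mu'(\rho)\le V$. Put $m=\mu(\rho)$. Then $\mathbb E(v(S_\rho)-m)^2\le tV$, and some realization $S^*$ of $S_\rho$ satisfies the same bound.

Since $\rho\ge1/2$, two copies $S,S'$ of $S_\rho$ can be coupled so that $S\cup S'=[n]$. Then $Y-2m\le(v(S)-m)+(v(S')-m)$, which gives the second bound. ∎

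**Proposition 3.3.** *Let $\Delta=(tV^2)^{1/3}$. Then*
$$V\le(1+\ln2)\,\mathrm{BRev}+4\Delta\qquad\text{and}\qquad V\le(1+\omega)\,\mathrm{MRev}_2+8\Delta.$$
*The second bound uses only deterministic options.*

*Proof.* Both bounds are trivial if $V\le4\Delta$. So assume $0<\Delta<V/4\le m/2$, which also gives $\sqrt{tV}\le\Delta$. Let $G$ be the event $|v(S^*)-m|\le\Delta$. By Chebyshev, $\Pr[\bar G]\le tV/\Delta^2=\Delta/V$. Lemma 3.2 also gives
$$V\le m+\int_0^m\Pr[Y\ge m+p]\,dp+2\Delta.\tag{1}$$

*One price.* The grand bundle sells at price $m-\Delta$ whenever $G$ holds, so $\mathrm{BRev}\ge m-2\Delta$. The integrand in (1) is at most $\mathrm{BRev}/(m+p)$, so the integral is at most $\mathrm{BRev}\cdot\ln2$. The first bound follows.

*Two prices.* Let $R=\sup_{0<p\le m}p\Pr[Y\ge m+p]$, so that $R\le m$. For $p\in(0,m]$, offer $S^*$ at price $m-\Delta$ and $[n]$ at price $m+p-2\Delta$. On $G$, the first option gives utility in $[0,2\Delta]$. Hence on $G$ the buyer pays at least $m-2\Delta$, and she pays at least $m+p-2\Delta$ if $Y\ge m+p$. Optimizing over $p$,
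$$\mathrm{MRev}_2\ge m+R-2\Delta-2m\Pr[\bar G]\ge m+R-4\Delta.$$

The integral in (1) is at most $\int_0^m\min\{1,R/p\}\,dp=R+R\ln(m/R)$, read as $0$ if $R=0$. The tangent to $\ln z$ at $z=1/\omega$ gives $\ln z\le\omega z-1-\ln\omega=\omega(z+1)$. Thus $R\ln(m/R)\le\omega(m+R)$, and $V\le(1+\omega)(m+R)+2\Delta$. The second bound follows. ∎

### 3.2 Tail

Now let $D$ be any distribution that is subadditive over independent items, with SRev and BRev finite. Fix $\eta\in(0,1/4]$ and set
$$t=\inf\Big\{z\ge0:\ \sum_i\Pr[v_i>z]\le\eta\Big\}.$$
Item $i$ is in the *tail* if $v_i>t$, and otherwise in the *core*. Let $D^C$ be the law of $v^C(S)=v(S\cap\text{core})$. Whether $i$ is in the core depends only on $x_i$, so $D^C$ is subadditive over independent items. Its singleton values are at most $t$, and $\mathrm{BRev}(D^C)\le\mathrm{BRev}(D)$.

**Lemma 3.4.** *We have $t\le2\,\mathrm{SRev}/\eta$ and*
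$$\mathrm{Rev}\le\frac{2\,\mathrm{SRev}}{\eta}+\frac{\mathrm{Val}(D^C)+\eta\,\mathrm{BRev}}{1-\eta}.$$

*Proof.* If $t>0$, then $\sum_i\Pr[v_i\ge t]\ge\eta$. Pricing every item at $t$ then makes a sale with probability at least $1-e^{-\eta}\ge\eta/2$. This proves the first claim.

Let $i^*$ be the most valuable tail item, with ties broken by index. Put $v'(S)=v_{i^*}\mathbf 1[i^*\in S]$, or $v'=0$ if the tail is empty. Then
$$0\le v(S)-v'(S)\le v^C([n])+\sum_{j\in\text{tail},\,j\ne i^*}v_j.$$
For every $j$ and $z$ we have $z\Pr[\exists k\ne j:v_k\ge z]\le\mathrm{BRev}$. By independence, the last sum has expectation at most $\sum_j\Pr[v_j>t]\cdot\mathrm{BRev}\le\eta\,\mathrm{BRev}$.

On the event $i^*=i$, the buyer $v'$ wants only item $i$. So any menu earns from $v'$ at most
$$\sum_i\mathrm{Rev}\big(v_i\mathbf 1[i=i^*]\big)\le\sum_i\sup_{q_i>t}q_i\Pr[v_i\ge q_i].$$
Under item prices $q_i>t$, the buyer $v$ buys item $i$ whenever $v_i\ge q_i$ and every other item is in the core. The latter event is independent of $v_i$ and has probability at least $1-\eta$. So the last display is at most $\mathrm{SRev}/(1-\eta)\le2\,\mathrm{SRev}$. Now apply Lemma 2.2 with $\lambda=\eta$. ∎

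*Proof of Theorem 3.1(a).* Let $V=\mathrm{Val}(D^C)$. By AM–GM, $(tV^2)^{1/3}\le(t/\eta^2+2\eta V)/3$. Proposition 3.3 and Lemma 3.4 give
$$(1-8\eta/3)\,V\le(1+\ln2)\,\mathrm{BRev}+\tfrac83\eta^{-3}\,\mathrm{SRev}.$$
Substitute this into Lemma 3.4, and take $\eta$ to be a small constant multiple of $\varepsilon$. ∎

### 3.3 A matching example

Let $H_K$ be the $K$-th harmonic number, and define the *base valuation*
$$u(S)=H_{\min\{|S|,K\}}/H_K.$$
Under any item prices, a buyer with valuation $u$ pays at most $1/H_K$. Indeed, each item of a purchased set $S$ costs at most its marginal value, which is at most $1/(|S|H_K)$.

**Lemma 3.5** (Adding a bonus). *Let $b:2^{[n]}\to[0,1]$ be monotone, with marginal values at most $1/K$, and with $b(S)=0$ whenever $|S|<2K$. Then $v=u+b$ is monotone and subadditive, and $v_i=1/H_K$.*

*Proof.* Only subadditivity needs an argument. Take sets with $|S|\ge|T|$.

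- If $|T|\ge K$, then $v(S)+v(T)\ge2\ge v(S\cup T)$.
- If $|S|<K$, then $b(S\cup T)=0$, and $u$ is subadditive.
- If $|T|<K\le|S|$, then $v(S\cup T)-v(S)\le|T|/K\le u(T)$, by concavity of $u$ in the cardinality. ∎

*Proof of Theorem 3.1(b).* Fix $K$ and $L$, and let $N\to\infty$. Set $n_0=N$, $n_j=n_{j-1}^4$, $n=n_L$ and $t_j=n_j^{2/3}$. The signal $x_i\in\{0,\dots,L\}$ satisfies $\Pr[x_i\le j]=n_j/n$. The sets $A_j=\{i:x_i\le j\}$ form a private chain $A_0\subseteq\dots\subseteq A_L=[n]$.

Let $\Phi$ be the standard normal distribution function, and put $\varphi(z)=\min\{1,\Phi(z)/(1-\Phi(z))\}$. This function is nondecreasing and 2-Lipschitz. For a standard normal $Z$, the variable $1+\varphi(Z)$ is equal-revenue on $[1,2]$. Define
$$y(S)=\varphi\Big(\frac{|S\cap A_0|-N}{\sqrt N}\Big),\qquad r_j(S)=\min\Big\{1,\Big(\frac{|S\cap A_j|-n_j+2t_j}{t_j}\Big)_+\Big\},$$
$$v(S)=u(S)+\min\Big\{y(S),\ \frac1L\sum_{j=1}^Lr_j(S)\Big\}.$$
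The value of $S$ depends only on the signals in $S$. For large $N$, Lemma 3.5 applies, so $D$ is subadditive over independent items and $(1/H_K)$-small.

Let $\mathcal E$ be the event that $\big||A_j|-n_j\big|\le t_j$ for all $0\le j\le L$. By Chebyshev, $\Pr[\mathcal E]=1-o(1)$. Write $y^*=y([n])$. On $\mathcal E$, we have $r_k(A_j)=1$ for $1\le k\le j$, and hence
$$v(A_j)\ge1+\min\{y^*,j/L\}\qquad(0\le j\le L).\tag{2}$$

*Bundling.* On $\mathcal E$, $v([n])=1+y^*$. By the central limit theorem, $v([n])$ converges in distribution to the equal-revenue law on $[1,2]$. So $\mathrm{BRev}\le1+o(1)$ and $1+\mathbb Ey^*=1+\ln2+o(1)$.

*Optimal revenue.* For each $j\in\{0,\dots,L\}$, offer every set of size at most $2n_j$ at price $1+j/L$. Such a set has $r_k=0$ for all $k>j$, so no option gives positive utility. On $\mathcal E$, inequality (2) shows that the buyer is willing to buy $A_j$ for $j=\lfloor Ly^*\rfloor$. Thus $\mathrm{Rev}\ge1+\ln2-1/L-o(1)$.

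*Item pricing.* Fix item prices $p$, which we may take to be finite, and write $p(S)=\sum_{i\in S}p_i$. For $j\ge1$, let $E_j$ consist of the $\lceil3t_j\rceil$ most expensive items of $A_j$, with ties broken by index. (If $A_j$ is smaller than this, let $E_j=A_j$.)

Given $A_j$, each of its members lies in $A_{j-1}$ with probability $n_j^{-3/4}$. So $A_{j-1}$ meets $E_j$ with probability at most $4n_j^{-1/12}$. By Markov, $p(A_{j-1}\setminus E_j)>\frac12p(A_j\setminus E_j)$ with probability at most $2n_j^{-3/4}$. Hence, with probability $1-o(1)$ uniformly in $p$, the event $\mathcal E$ holds and
$$p(A_{j-1})\le\tfrac12\,p(A_j\setminus E_j)\qquad(1\le j\le L).\tag{3}$$

Assume this, and let $S$ be the purchased set. If every $r_j(S)$ is zero, then $v=u$ on all subsets of $S$, so $p(S)\le1/H_K$.

Otherwise, let $j$ be the largest index with $r_j(S)>0$. Then $S$ omits fewer than $3t_j$ items of $A_j$. It follows that $p(S)\ge p(A_j\setminus E_j)$, and so $p(S)\ge2p(A_{j-1})$ by (3). Also $v(S)\le1+\min\{y^*,j/L\}\le v(A_{j-1})+1/L$ by (2). Since the buyer weakly prefers $S$ to $A_{j-1}$,
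$$p(S)/2\le p(S)-p(A_{j-1})\le1/L.$$

Payments never exceed 2, so $\mathrm{SRev}\le\max\{1/H_K,2/L\}+o(1)$. Take $K$ and $L$ large, and then $N$ large. ∎

**Corollary 3.6.** *Over distributions that are subadditive over independent items, the supremum of $\mathrm{Rev}/\max\{\mathrm{SRev},\mathrm{BRev}\}$ is at least $2+\ln2$.*

*Proof.* Add $M$ independent items to the example above, with values that add to the rest of the valuation. The $l$-th new item is worth $2^l$ with probability $2^{-l}/M$, and zero otherwise. (Rare items of this kind are standard [HN17, Rub16].) Selling them separately earns 1. So SRev increases by exactly 1, and Rev increases by at least 1.

If $l$ is the largest index of a new item with positive value, the grand bundle is worth at most $2^{l+1}$. The new items therefore raise the probability of a sale at any bundle price $P$ by at most $4/(PM)$. So BRev increases by at most $4/M$. Let $\varepsilon\to0$ and $M\to\infty$. ∎

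**Remark 3.7.** For a fractionally subadditive buyer, $\sum_i(v([n])-v([n]\setminus i))\le v([n])$. Efron–Stein then gives Lemma 3.2 with $S^*=[n]$ and $m=V$, so that $V\le\mathrm{BRev}+2\Delta$. Thus Theorem 3.1(a) holds for such buyers with $1$ in place of $1+\ln2$. The submodular valuation $u$ shows that no coefficient below 1 works.

## 4. Larger Menus and Approximate Revenue Monotonicity

**Theorem 4.1** (Small items). *In this statement, all distributions are subadditive over independent items.*

*(a) If $D$ is $\kappa$-small with $\kappa\le10^{-3}$, then*
$$\mathrm{BRev}(D)\ge\frac{1-4\kappa^{1/3}}{1+\ln2}\,\mathrm{Val}(D),\qquad\mathrm{MRev}_2(D)\ge\frac{1-8\kappa^{1/3}}{1+\omega}\,\mathrm{Val}(D).$$
*Every $D^-$ dominated by $D$ satisfies $\mathrm{Rev}(D^-)\le\frac{1+\omega}{1-8\kappa^{1/3}}\mathrm{Rev}(D)$. For fixed $\varepsilon>0$, some menu of size $2^{O(n2^n)}$ earns at least $(1-\varepsilon)\mathrm{Rev}(D)$.*

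*(b) For all $\varepsilon,\kappa>0$ there is $c>0$ such that, for all large $n$, there are $\kappa$-small distributions $D$ and $D^+$ on $n$ items, with $D^+$ dominating $D$, for which*
$$\mathrm{Rev}(D)\ge(1+\omega-\varepsilon)\max\big\{\mathrm{Rev}(D^+),\ \mathrm{MRev}_k(D)\big\},\qquad k=2^{2^{cn}}.$$

**Theorem 4.2** (One large item). *For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$, there are $D$ and $D^+$ on $n$ items, both fractionally subadditive over independent items and with $D^+$ dominating $D$, for which*
$$\mathrm{Rev}(D)\ge(1+1/e-\varepsilon)\max\big\{\mathrm{Rev}(D^+),\ \mathrm{MRev}_k(D)\big\},\qquad k=2^{2^{cn}}.$$

Theorems 3.1(b) and 4.1 together give Informal Theorem 2. A deterministic mechanism has at most $2^n$ options, so both lower bounds apply to all deterministic mechanisms.

*Proof of Theorem 4.1(a).* The first two bounds are Proposition 3.3 with $t=\kappa\,\mathrm{Val}(D)$. The third follows from $\mathrm{Rev}(D^-)\le\mathrm{Val}(D^-)\le\mathrm{Val}(D)$. For the last claim, scale so that $\mathrm{Val}(D)=1$. All values are then at most $n$, and $\mathrm{Rev}(D)\ge1/3$. Apply Lemma 2.3 with $H=n$. ∎

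**Proof outline for the lower bounds.** In both constructions, the buyer has a *level*, which determines how much she can be charged, and some secret families of sets. If the families are fixed, Lemma 2.4 bounds the revenue. Section 4.1 chooses the families so that they reveal the level, but only to huge menus. Sections 4.2 and 4.3 build the valuations.

### 4.1 Hiding the level

**Lemma 4.3.** *Fix $\eta\in(0,1/4)$, $c_0>0$, $H\ge1$, integers $d$ and $L$, and a distribution $\pi$ on $[L]$. Let $n$ be large, and let $\mathcal C$ be a finite set with $|\mathcal C|\ge2^{c_0n}$.*

*For each $\ell\in[L]$ and each $d$-tuple $F$ of subsets of $\mathcal C$, let $W_{\ell,F}$ be a valuation on $n$ items with values in $[0,H]$. Suppose that for every fixed $F$, no menu earns more than $R_0$ from $W_{\ell,F}$ when $\ell\sim\pi$.*

*Then there are an integer $N$ and nonempty sets $F_{i,\ell,s}\subseteq\mathcal C$, for $i\in[d]$, $\ell\in[L]$ and $s\in[N]$, with the following properties.*

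1. *If $\ell\ne\ell'$, then $|F_{i,\ell,s}\cap F_{i,\ell',s'}|\le4\eta\,|F_{i,\ell,s}|$ for all $i,s,s'$.*
2. *For $\mathbf s\in[N]^d$, write $F(\ell,\mathbf s)=(F_{i,\ell,s_i})_{i\in[d]}$. If $\ell\sim\pi$ and $\mathbf s$ is uniform and independent of $\ell$, then every menu with at most $k=2^{2^{c_0n/2}}$ options earns at most $R_0+2\eta$ from $W_{\ell,F(\ell,\mathbf s)}$.*

*Proof.* Let $M=|\mathcal C|$ and $N=\lfloor e^{\eta^4M/2}\rfloor$. Put each element of $\mathcal C$ into each set $F_{i,\ell,s}$ independently with probability $\eta$.

By Hoeffding's inequality, each of the conditions $|F_{i,\ell,s}|\ge\eta M/2$ and $|F_{i,\ell,s}\cap F_{i,\ell',s'}|\le2\eta^2M$ (for $\ell\ne\ell'$) fails with probability at most $e^{-2\eta^4M}$. There are at most $2dL^2N^2$ such conditions. So with probability $1-o(1)$, all the sets are nonempty and property 1 holds.

Fix a menu, and let $P$ be its revenue, viewed as a function of the $dLN$ random sets. The law of the tuple $F(\ell,\mathbf s)$ does not depend on $(\ell,\mathbf s)$. Therefore $\mathbb EP$ is an average, over fixed tuples $F$, of the revenue from $W_{\ell,F}$ with $\ell\sim\pi$. Hence $\mathbb EP\le R_0$.

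Changing one set affects types of total probability at most $1/N$, so it changes $P$ by at most $H/N$. By McDiarmid,
$$\Pr[P>R_0+\eta]\le\exp\big(-2\eta^2N/(dLH^2)\big).$$
The set $\mathcal O$ from Lemma 2.3 contains at most $\exp(k\,2^{O(n)})$ menus of size at most $k$, and $k\,2^{O(n)}=o(N)$. So with probability $1-o(1)$, all of them earn at most $R_0+\eta$. Lemma 2.3 then gives property 2. ∎

### 4.2 Small items

Here no single item may determine the level or hold the whole secret. We spread both over many items.

*Proof of Theorem 4.1(b).* Fix $\eta<1/20$, and fix $K$ with $1/H_K\le\kappa$. The constants in $O(\eta)$ below are absolute.

*Levels.* Round the equal-revenue distribution on $[\omega,1]$ down to the grid $\omega+\eta\mathbb Z$. This gives a variable $y$ that takes values $\omega=y_1<\dots<y_L\le1$ with positive probabilities $\pi_\ell$. Since $\ln(1/\omega)=1+\omega$,
$$\mathrm{Rev}(y)\le\omega,\qquad1+\mathbb Ey\ge(1+\omega)^2-\eta.$$

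Cut $\mathbb R$ into consecutive intervals of standard Gaussian masses $\pi_1,\dots,\pi_L$. Fix Lipschitz functions $w_\ell:\mathbb R\to[0,1]$ such that $w_\ell$ vanishes outside the interior of the $\ell$-th interval. Choose them so that $\{w_\ell=1\}$ is an interval of Gaussian mass strictly between $(1-\eta)\pi_\ell$ and $\pi_\ell$.

*Items.* There is a set $I=[d]$ of signal items. The constant $d\ge4K$ depends only on $\eta$ and $K$, and is chosen below. There are also disjoint blocks $J_1,\dots,J_d$ of $2h$ items each, with $h$ as large as $n$ allows. Leftover items matter only through $u$.

Identify each block with $[2h]$, and let $\mathcal C$ be the family of $h$-element subsets of $[2h]$. For large $n$, $|\mathcal C|\ge2^{n/(2d)}$. For a tuple $F=(F_1,\dots,F_d)$ of subsets of $\mathcal C$, define
$$G_F(S)=\frac1d\,\#\big\{i:\ |S\cap J_i|>h\ \text{ or }\ S\cap J_i\in F_i\big\},\qquad g(S)=\Big(1-\frac{|I\setminus S|}{2K}\Big)_+,$$
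$$W_{\ell,F}(S)=u(S)+y_\ell\,g(S)\,G_F(S).$$
Both $G_F$ and $g$ are monotone with values in $[0,1]$. By Lemma 2.4, the hypothesis of Lemma 4.3 holds with $R_0=1+\omega$ and $H=2$. Let $N$ and the sets $F_{i,\ell,s}$ be given by that lemma.

*The valuation.* Item $i\in I$ has signal $x_i=(z_i,s_i)$, uniform on $\{\pm1\}\times[N]$. The other items have trivial signals. Put $Z=d^{-1/2}\sum_iz_i$, and say that the buyer *has level $\ell$* if $w_\ell(Z)=1$. Define
$$B(x,S)=\sum_\ell w_\ell(Z)\,y_\ell\,G_{F(\ell,\mathbf s)}(S)\in[0,1].$$
Changing one signal, or adding one item to $S$, changes $B$ by at most
$$\zeta=\frac1d+\frac2{\sqrt d}\sum_\ell\operatorname{Lip}(w_\ell).$$
Choose $d$ so large that $2K\zeta\le\eta^2$ and, by the central limit theorem, each level $\ell$ has probability in $[(1-\eta)\pi_\ell,\pi_\ell]$. The buyer then has no level with probability at most $\eta$.

Let $D$ be the law of
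$$v(S)=u(S)+g(S)\cdot\min\big\{B(x',S):\ x'_i=x_i\text{ for all }i\in S\cap I\big\}.$$
This value depends only on the signals in $S$. The minimum is monotone in $S$ and has marginal values at most $\zeta$. So the bonus is monotone, with marginal values at most $1/(2K)+\zeta\le1/K$. It vanishes when $|S|<2K$, because $g$ does. By Lemma 3.5, $D$ is subadditive over independent items and $\kappa$-small.

We compare $v$ with $\hat v(S)=u(S)+g(S)B(x,S)$. If $g(S)>0$, then $S$ omits fewer than $2K$ signal items. Therefore
$$0\le\hat v(S)-v(S)\le2K\zeta\le\eta^2\quad\text{for all }S,\tag{4}$$
and $\hat v(S)=v(S)$ when $S\supseteq I$. For a buyer of level $\ell$, $\hat v=W_{\ell,F(\ell,\mathbf s)}$.

*Optimal revenue.* For each $(\ell,\mathbf s)$, offer the lottery $I\cup T_1\cup\dots\cup T_d$ at price $1+y_\ell$, where $T_i\subseteq J_i$ is uniform in $F_{i,\ell,s_i}$. A buyer of level $\ell$ values her own lottery at $1+y_\ell$, and she values no lottery more. By property 1, she values a lottery of another level at no more than $1+4\eta<1+y_1$. So she pays $1+y_\ell$, and
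$$\mathrm{Rev}(D)\ge(1+\omega)^2-O(\eta).$$

*Smaller menus.* Consider a menu with at most $k=2^{2^{n/(4d)}}$ options, facing $\hat v$. Each level $\ell$ has probability at most $\pi_\ell$, and the level is independent of $\mathbf s$. By property 2, buyers who have a level contribute at most $1+\omega+2\eta$ to the revenue. The remaining buyers contribute at most $2\eta$. By (4) and Lemma 2.2 with $\lambda=1-\eta$,
$$\mathrm{MRev}_k(D)\le1+\omega+O(\eta).$$

*Raising the values.* Obtain $D^+$ by replacing every $F_{i,\ell,s}$ with $\mathcal C$. This can only increase $B$, so $D^+$ dominates $D$. As before, $D^+$ is subadditive over independent items, is $\kappa$-small, and satisfies (4). The tuple $F$ is now fixed, so Lemma 2.4 replaces property 2 in the preceding paragraph and applies to menus of every size. Hence $\mathrm{Rev}(D^+)\le1+\omega+O(\eta)$.

Taking $\eta$ small completes the proof. ∎

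In this example, $D$ and $D^+$ give the same value to every single item and to the grand bundle, for every realization of the signals.

### 4.3 One large item

*Proof of Theorem 4.2.* Fix $\eta\le1/50$, and put $\beta=e-1+10\eta\le2$. Round the equal-revenue distribution on $[1,e]$ down to the grid $1+\eta\mathbb Z$. This gives a variable $y$ with values $y_\ell$ and probabilities $\pi_\ell$, such that $\mathrm{Rev}(y)\le1$ and $\mathbb Ey\ge2-\eta$.

Call one item $0$. From the others, form $h=\lfloor(n-1)/q\rfloor$ groups of size $q=\lceil2/\eta\rceil$. Draw $\lfloor e^{\eta^2h/4}\rfloor$ random sets, each containing one uniform item from every group. By Hoeffding's inequality, two of these sets share more than $\eta h$ items with probability at most $e^{-\eta^2h/2}$. A union bound yields a family $\mathcal C$ of $2^{\Omega(n)}$ sets of size $h$ whose pairwise intersections have size at most $\eta h$.

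For $F\subseteq\mathcal C$, define
$$W_{\ell,F}(S)=\max_{C\in\mathcal C}\Big(y_\ell\,\mathbf 1[0\in S]\,\mathbf 1[C\in F]+\beta\,\frac{|S\cap C|}{h}\Big).$$
As a function of $y_\ell$, this is convex, nondecreasing and 1-Lipschitz, and it is at most $\beta$ at $y_\ell=0$. By Lemma 2.4, Lemma 4.3 applies with $d=1$, $H=5$ and $R_0=\beta+1$. Let $F_{\ell,s}$ be the resulting families.

Give item $0$ the signal $(\ell,s)$, where $\ell\sim\pi$ and $s$ is uniform and independent of $\ell$. Let $D$ be the law of $W_{\ell,F_{\ell,s}}$, and let $D^+$ be the law of $W_{\ell,\mathcal C}$. Only the weights of item $0$ are random, so both distributions are fractionally subadditive over independent items. Also $D^+$ dominates $D$. Lemmas 2.4 and 4.3 give, for some $c>0$ and $k=2^{2^{cn}}$,
$$\mathrm{Rev}(D^+)\le\beta+1,\qquad\mathrm{MRev}_k(D)\le\beta+1+2\eta.$$

For each $(\ell,s)$, offer the lottery $\{0\}\cup C$ at price $\beta+y_\ell$, where $C$ is uniform in $F_{\ell,s}$. A buyer of type $(\ell,s)$ values her own lottery at exactly its price, and she values no lottery more.

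She values $\{0\}\cup C$ at no more than $e+\eta\beta$ if $C\notin F_{\ell,s}$, and at no more than $e+\beta$ otherwise. By property 1, a lottery of another level is therefore worth at most $e+5\eta\beta\le\beta+1$ to her, which is at most its price. So she pays at least $\beta+y_\ell$, and $\mathrm{Rev}(D)\ge\beta+2-\eta$.

As $\eta\to0$, the ratio $(\beta+2-\eta)/(\beta+1+2\eta)$ tends to $1+1/e$. ∎
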